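\documentclass[12pt]{amsart}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Hamming balls and noise stability]{Hamming balls maximize noise stability up to a constant factor at fixed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a finite probability space $(\Omega,\mu)$ with least atom $\lambda$ and a noise parameter $0<r<1$. We prove that Hamming balls maximize the noise stability $S_r$, in every dimension and at every size, up to a factor depending only on $r$ and $\lambda$. More precisely, for every nonempty $A\subset\Omega^n$ there is a Hamming ball $H$, taken on a suitable subset of the coordinates, such that
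\[
\mu^n(H)\ge\mu^n(A)\quad\text{and}\quad
\frac{S_r(A)}{\mu^n(A)^2}\le C(r,\lambda)\,\frac{S_r(H)}{\mu^n(H)^2}.
\]
When the dimension is unrestricted, two-thirds majorities attain the optimal order on $\Z_3^n$. On the unbiased cube, Borell's Gaussian inequality for two sets holds up to a factor depending only on $r$, with {\it no assumption on influences}.

The main step improves the hypercontractive bound for a pair of sets by explicit logarithmic factors, for every finite pair of random variables with full joint support. These factors are optimal at the critical $(p,q)$-constants of $\Z_3$ and of biased Bernoulli variables, for all $1<p<q<\infty$. They come from a Talagrand-type tail estimate for every real power $s\ge1$ of a nonnegative function smoothed by noise.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Main results}
Given a finite set $\Omega$ with at least two points, let $\mu$ be a probability measure of full support on $\Omega$. Fix a point $o$ of least mass and put $\lambda=\mu(o)\in(0,1/2]$. For $0<r<1$, the noise operator is
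\[
T_rf=rf+(1-r)\E_\mu f .
\]
For $A,B\subset\Omega^n$, set
\[
S_r(A,B)=\langle T_r^{\otimes n}\one_A,\one_B\rangle_{L^2(\mu^n)},\qquad S_r(A)=S_r(A,A).
\]
Thus $S_r(A,B)=\Prob(X\in A,\,Y\in B)$, where $X$ has law $\mu^n$ and $Y$ is obtained by resampling each coordinate of $X$ independently with probability $1-r$. We write $p^*=p/(p-1)$ and $L(\alpha)=\log(e/\alpha)$.

The noise stability problem asks which sets of a given measure maximize $S_r$. Bounding $S_r$ is one of the main uses of sharp hypercontractive constants: if $T_r:L^p\to L^q$ is a contraction and $1<p\le q<\infty$, then
\begin{equation}\label{sse}
S_r(A,B)\le\mu^n(A)^{1/p}\mu^n(B)^{1/q^*}.
\end{equation}
This is the small-set expansion theorem \cite{AG76,KKL88,OD14}. In Gaussian space, Borell \cite{Bor85} proved that half-spaces are the exact maximizers. In discrete spaces, the closest earlier results known to us are the following.
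\begin{itemize}
\item For sets with small influences, Borell's bound holds up to an additive error, by Mossel, O'Donnell and Oleszkiewicz \cite{MOO10}.
\item On the unbiased cube, with $n$ unrestricted, \eqref{sse} gives $S_r(A)\le\alpha^{2/(1+r)}$ for sets of measure $\alpha$, and Hamming balls fall short of this by a factor of order $L(\alpha)^{r/(1+r)}$; see \cite{OD14}.
\item On the unbiased cube, with $n$ given, Hamming spheres are optimal up to a factor polynomial in $n$, by Kirshner and Samorodnitsky \cite{KS21}.
\item For two exponentially small sets, the optimum is known up to a factor $e^{o(n)}$, by Yu, Anantharam and Chen \cite{YAC24}. On the cube, balls attain this exponent, as conjectured in \cite{OPS20} and proved in \cite{Yu21}.
\end{itemize}
Each of these results leaves an unbounded multiplicative gap.

Recently, Cao, Fan, Han, Qiu and Wang \cite{CFHQW} determined the optimal $(p,q)$-hypercontractive constants $r_{p,q}(\Z_3)$ and $\sigma_{p,q}(\lambda)$ of $\Z_3$ and of the $\lambda$-biased two-point space. They showed that for $\Z_3$, and for $\lambda<1/2$, a nonconstant function attains equality at the optimal constant. The superlevel sets of the tensor powers of these {\it nontrivial critical extremizers} are the following balls.

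\begin{definition*}
For $0\le k\le n$ and $x\in\Omega^n$, let $|x|_k=\#\{i\le k:x_i\ne o\}$. A {\it Hamming ball on $k$ coordinates} is a set
\[
H_{k,j}=\{x\in\Omega^n:|x|_k\le j\},\qquad 0\le j\le k .
\]
\end{definition*}

These balls miss equality in \eqref{sse} by a power of $k$. We show that this loss is unavoidable. Throughout, put
\begin{equation}\label{defR}
R_0=1+\frac{r}{(1-r)\lambda}.
\end{equation}

\begin{theorem}\label{thm-balls}
Let $0<r<1$ and $n\ge1$. For every nonempty $A\subset\Omega^n$ there is a ball $H=H_{k,j}$ such that
\[
\mu^n(H)\ge\mu^n(A)\quad\text{and}\quad
\frac{S_r(A)}{\mu^n(A)^2}\le\frac{144R_0^6}{\lambda}\cdot\frac{S_r(H)}{\mu^n(H)^2}.
\]
The integers $k$ and $j$ depend only on $n$, $\lambda$ and $\mu^n(A)$, and not on $r$.
\end{theorem}

\begin{remark*}
The normalization accounts for the sizes that no ball has. Suppose that $\mu$ is uniform, and let $H'$ be a uniformly random subset of $H$ with $|H'|=|A|$. By convexity, $\E S_r(H')\ge(|A|/|H|)^2S_r(H)$. So at each cardinality, a subset of this ball is optimal up to the same constant.
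\end{remark*}

For $\lambda<1/2$, define $p_c\in(1,2)$ by
\begin{equation}\label{defpc}
\frac2{p_c}=1+\log\frac{1-\lambda+r\lambda}{\lambda+r(1-\lambda)}\Big/\log\frac{1-\lambda}{\lambda},
\end{equation}
and let $p_c=1+r$ for $\lambda=1/2$. This is the critical exponent for $T_r:L^p\to L^{p^*}$; see \cite{Ole03,Wol07} and \cite[Corollary 1.7]{CFHQW}.

\begin{corollary}\label{cor-order}
For $0<r<1$ and $0<\alpha\le1$, with implied constants depending only on $r$ and $\lambda$,
\[
\sup\big\{S_r(A):n\ge1,\ A\subset\Omega^n,\ \mu^n(A)\le\alpha\big\}\asymp\alpha^{2/p_c}L(\alpha)^{-1/p_c^*}.
\]
If $\lambda<1/2$, this order is attained by the balls $H_{k,\lceil\lambda k\rceil}$.
\end{corollary}

For $\Z_3$ one has $2/p_c=1+\log_2\frac{2+r}{1+2r}$, and these balls require two thirds of the first $k$ coordinates to vanish, up to rounding.

\begin{remark*}
For $\lambda<1/2$, it is necessary to allow $k<n$. For fixed $\alpha$ and $n\to\infty$, balls on all the coordinates have the Gaussian stability, which is at most $\alpha^{2/(1+r)}$, whereas $p_c>1+r$ by \cite[Lemma 7.1]{CFHQW}.
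\end{remark*}

\begin{remark*}
We do not identify exact maximizers. Our constants are not optimized, and they tend to infinity as $r\to1$ or $\lambda\to0$.
\end{remark*}

\subsection{The optimal logarithmic correction to hypercontractivity}
Let $(X_1,Y_1)$ take values in a finite set $\Omega\times\Omega'$ and have full joint support. Write its law as $K(a,b)\mu(a)\mu'(b)$, where $\mu$ and $\mu'$ are the marginals, and put
\[
R=\frac{\max K}{\min K},\qquad Tf(b)=\E[f(X_1)\mid Y_1=b].
\]
For the noise operator, $R=R_0$. Let $(X,Y)$ consist of $n$ independent copies of $(X_1,Y_1)$.

\begin{theorem}\label{thm-two}
Let $1<p\le q<\infty$ and $N=\|T\|_{L^p(\mu)\to L^q(\mu')}$. If $\Prob(X\in A)=\alpha>0$ and $\Prob(Y\in B)=\beta>0$, then
\[
\Prob(X\in A,\,Y\in B)\le 9R^4\,p\,q^*\,N^n\,
\frac{\alpha^{1/p}\,\beta^{1/q^*}}{L(\alpha)^{1/(2p^*)}\,L(\beta)^{1/(2q)}}.
\]
\end{theorem}

At the optimal constants of \cite{CFHQW} we have $N=1$, and neither logarithmic exponent can be increased.

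\begin{theorem}\label{thm-sharp}
Let $1<p<q<\infty$. Let $(\Omega,\mu)$ be $\Z_3$ with $r=r_{p,q}(\Z_3)$, or the two-point space with $\lambda<1/2$ and $r=\sigma_{p,q}(\lambda)$. There are concentric Hamming balls $A_k,B_k\subset\Omega^k$, of measures $\alpha_k,\beta_k\to0$, such that
\[
S_r(A_k,B_k)\ge c(p,q,\lambda)\,
\frac{\alpha_k^{1/p}\,\beta_k^{1/q^*}}{L(\alpha_k)^{1/(2p^*)}\,L(\beta_k)^{1/(2q)}},\qquad c(p,q,\lambda)>0.
\]
\end{theorem}

Let $\Phi$ be the standard normal distribution function, and let $G_1,G_2$ be standard jointly Gaussian variables with correlation $r$. Borell's bound for sets of measures $\alpha=\Phi(-u)$ and $\beta=\Phi(-v)$ is $\Gamma_r(\alpha,\beta)=\Prob(G_1>u,\,G_2>v)$.

\begin{corollary}\label{cor-borell}
Let $0<r<1$. For all $n$ and all $A,B\subset\{-1,1\}^n$ of uniform measures $\alpha,\beta$,
\[
S_r(A,B)\le C(r)\,\Gamma_r(\alpha,\beta).
\]
\end{corollary}

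\subsection{Common randomness}
Let $\mu$ be uniform on $\Z_m$. Two parties see $X$ and $Y$ respectively, and try to agree on $\ell$ uniform symbols without communicating. Let $\mathrm{Agr}(\ell)$ be the supremum of $\Prob(\phi(X)=\phi'(Y))$ over all $n$ and all maps $\phi,\phi':\Z_m^n\to\Z_m^\ell$ with uniformly distributed outputs.

For bits flipped with probability $\varepsilon=(1-r)/2$, Bogdanov and Mossel \cite{BM11} proved the upper bound $2^{-\ell\varepsilon/(1-\varepsilon)}$, and a lower bound that is smaller by a factor of order $\sqrt\ell$. The true order lies strictly between the two.

\begin{corollary}\label{cor-agree}
For $m\ge2$, $0<r<1$ and $\ell\ge1$, with implied constants depending only on $m$ and $r$,
\[
\mathrm{Agr}(\ell)\asymp m^{-\ell(2/p_c-1)}\,\ell^{-1/p_c^*}.
\]
For $m=2$, the right-hand side is $2^{-\ell\varepsilon/(1-\varepsilon)}\ell^{-(1-2\varepsilon)/(2-2\varepsilon)}$.
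\end{corollary}

\subsection{Outline of the proof of Theorem \ref{thm-balls}}
There are three steps:
\begin{enumerate}
\item proving a tail estimate for powers of smoothed functions, which gives Theorem \ref{thm-two};
\item finding an extremizer of $T_r:L^p\to L^{p^*}$ for every relative radius in $(0,\lambda]$;
\item comparing the resulting upper bound with the stability of a ball.
\end{enumerate}

\subsubsection{The tail estimate}
We use the following class of functions.

\begin{definition*}
An {\it $R$-mixture} on $\Omega^n$ is a nonempty finite sum
\[
F(x)=\sum_y g_y\prod_{i=1}^nK_{i,y}(x_i),
\]
where $g_y>0$ and each $K_{i,y}:\Omega\to(0,\infty)$ satisfies $\max K_{i,y}\le R\min K_{i,y}$.
\end{definition*}

\begin{theorem}\label{thm-tail}
Let $F$ be an $R$-mixture. For all real $s\ge1$ and $t>1$,
\[
\mu^n\big(F^s>t\,\E F^s\big)\le\frac{(2R^2)^s}{t\sqrt{\log t}}.
\]
\end{theorem}

For $s=1$ on the cube, this is the estimate conjectured by Talagrand \cite{Tal89}. Its Gaussian version is due to Eldan and Lee \cite{EL18} and Lehec \cite{Leh16}. Chen \cite{Che25} proved it on the cube up to a power of $\log\log t$, and we understand that this factor has since been removed. We claim no novelty for $s=1$, or for integer $s$, which reduces to that case because $F^s$ is then an $R^s$-mixture.

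In our application $s=p^*$ varies continuously, and the reduction to mixtures is no longer available. From \cite{EL18,Leh16} we take the idea of moving mass along a stopped entropic drift. We do this with one-directional jumps. Their rates are nonnegative, so the convexity of $z\mapsto z^s$ can be applied term by term in a second moment computation (Lemma \ref{lem-moment}).

\subsubsection{Choosing the exponent}
The constant in Theorem \ref{thm-tail} is only exponential in $s$. After taking $s$-th roots, Theorem \ref{thm-two} with $q=p^*$ is therefore uniform in $1<p\le2$, and we may choose $p$ according to $n$ and $\mu^n(A)$. For $\lambda<1/2$ and larger sets we take $p=p_c$, and place the nontrivial critical extremizer on $k$ of the coordinates. Otherwise we take $p<p_c$, and place a supercritical extremizer on all of them.

\subsubsection{Comparison with balls}
The lower bound for a ball follows from the Cauchy--Schwarz inequality against the product extremizer.

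{\flushleft\bf Organization of the paper: }
Section \ref{sec-pre} records standard estimates. Sections \ref{sec-tail} and \ref{sec-two} prove Theorems \ref{thm-tail} and \ref{thm-two}. Section \ref{sec-one} treats one coordinate, and Sections \ref{sec-main} and \ref{sec-sharp} prove Theorems \ref{thm-balls} and \ref{thm-sharp}. The corollaries are derived in the appendices.

\section{Preliminaries}\label{sec-pre}

\subsection{Gaussian and binomial tails}
Define
\[
\psi(\alpha)=\alpha\sqrt{L(\alpha)},\qquad0<\alpha\le1.
\]
This function is strictly increasing, since $\psi'=\sqrt L-1/(2\sqrt L)$ and $L\ge1$.

For $u\ge0$ we have $\Phi(-u)\le e^{-u^2/2}$, so that $L(\Phi(-u))\ge1+u^2/2$. Birnbaum's inequality \cite{Bir42} gives
\[
\Phi(-u)\ge\frac{2\Phi'(u)}{u+\sqrt{u^2+4}}\ge\frac{\Phi'(u)}{\sqrt{u^2+2}}.
\]
Since $2\sqrt\pi<4$, it follows that
\begin{equation}\label{gauss}
\psi(\Phi(-u))\ge\tfrac14e^{-u^2/2},\qquad u\ge0.
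\end{equation}

For $0\le\tau\le1$, put
\[
D(\tau)=\tau\log\frac{\tau}{1-\lambda}+(1-\tau)\log\frac{1-\tau}{\lambda}.
\]
On $[0,1-\lambda]$ this function decreases strictly from $\log(1/\lambda)$ to $0$.

\begin{lemma}\label{lem-binomial}
For $0<\tau\le\lambda$ and $0\le k\le n$, we have
$\psi\big(\mu^n(H_{k,\lceil\tau k\rceil})\big)\ge\frac14e^{-kD(\tau)}$.
\end{lemma}

\begin{proof}
Let $j=\lceil\tau k\rceil$. If $j=k$, the ball has measure one. Otherwise $1\le j<k$. The variable $|x|_k$ is binomial with parameters $k$ and $1-\lambda$, and the inequality of Zubkov and Serov \cite{ZS13} states that
\[
\mu^n(|x|_k\le j)\ge\Phi\Big(\operatorname{sgn}\big(\tfrac jk-(1-\lambda)\big)\sqrt{2kD(j/k)}\Big).
\]
As $j/k\ge\tau$, the right-hand side is at least $\Phi(-\sqrt{2kD(\tau)})$. Now apply \eqref{gauss}.
\end{proof}

\subsection{Operator norms}
For $p\le q$, Minkowski's inequality gives the classical identity $\|T^{\otimes n}\|_{p\to q}=\|T\|_{p\to q}^n$; see \cite{Bon70,Bec75}.

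The operator $T_r$ and its tensor powers have positive kernels and are positive semidefinite. Hence, by the Cauchy--Schwarz inequality,
\[
N_p:=\|T_r\|_{p\to p^*}=\max\big\{\langle T_rf,f\rangle:f\ge0,\ \|f\|_p=1\big\},\qquad1\le p\le2.
\]
For $p>1$, a strictly positive maximizer $h$ satisfies the Lagrange equation
\begin{equation}\label{EL}
T_rh=N_p\,h^{p-1}.
\end{equation}

\section{Establishing the tail estimate via a flux inequality}\label{sec-tail}

Fix an $R$-mixture $F$, $s\ge1$ and $t>1$. In this section $\E$ denotes expectation under $\mu^n$. Put
\[
f=F^s/\E F^s,\qquad\nu=f\mu^n,\qquad A=\{f>t\}.
\]
Let $x^{ia}$ be the point $x$ with $x_i$ replaced by $a$, and write $x_{<i}=(x_1,\dots,x_{i-1})$. By the definition of an $R$-mixture,
\[
w_{ia}(x):=F(x^{ia})/F(x)\in[1/R,R].
\]

Let $f_i=\E[f\mid x_1,\dots,x_i]$, so that $f_0=1$ and $f_i\le R^sf_{i-1}$. Let $\theta$ be the first $i$ with $f_i>t$, and let $\theta=n$ if there is no such $i$. Set
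\[
d_i=f_{i\wedge\theta}/f_{(i-1)\wedge\theta}.
\]
We write $d_i(a)$ for the value of $d_i$ when $x_i=a$, suppressing its dependence on $x_{<i}$. Then
\begin{equation}\label{stop}
0<d_i\le R^s,\qquad\sum_a\mu(a)d_i(a)=1,\qquad\prod_id_i(x_i)=f_\theta\le R^st,
\end{equation}
and $f_\theta>t$ on $A$.

Define the rates $c_i(a,b)=(d_i(a)-d_i(b))_+$. Apart from $a$ and $b$, they depend only on $x_{<i}$. The outflow and inflow at $x$ are
\[
O_i=\sum_a\mu(a)c_i(x_i,a),\qquad I_i=\sum_a\mu(a)c_i(a,x_i)\,w_{ia}^s .
\]
Let $M_i=O_i-I_i$ and $M=\sum_iM_i$.

\begin{lemma}[Flux inequality]\label{lem-flux}
We have $\E_\nu M=0$ and $t\log t\cdot\mu^n(A)\le\E_\nu[\one_AM]$.
\end{lemma}

\begin{lemma}[Second moment]\label{lem-moment}
We have $\E_\nu M^2\le(4+s)R^{4s}\log(R^st)$.
\end{lemma}

We first deduce the theorem from these lemmas.

\begin{proof}[Proof of Theorem \ref{thm-tail}]
If $t<R^s$, then $\sqrt{\log t}\le R^s$, and Markov's inequality suffices. If $t\ge R^s$, then
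\[
t\log t\cdot\mu^n(A)\le\E_\nu\big[(\one_A-\tfrac12)M\big]\le\tfrac12(\E_\nu M^2)^{1/2}
\le\sqrt{2+s/2}\;R^{2s}\sqrt{\log t}.
\]
It remains to note that $\sqrt{2+s/2}\le2^s$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-flux}}
The map $(x,a)\mapsto(x^{ia},x_i)$ preserves $\mu^n\otimes\mu$ and fixes $x_{<i}$. Hence, for any functions $u,\phi$ on $\Omega^n$,
\begin{equation}\label{parts}
\begin{aligned}
&\E\sum_a\mu(a)c_i(x_i,a)\,u(x)\big(\phi(x)-\phi(x^{ia})\big)\\
&\qquad=\E\Big[\phi(x)\sum_a\mu(a)\big(c_i(x_i,a)u(x)-c_i(a,x_i)u(x^{ia})\big)\Big].
\end{aligned}
\end{equation}
For $u=1$ the right-hand side is $\E[\phi\,(d_i-1)]$, and for $u=f$ it is $\E_\nu[\phi M_i]$. In particular,
\begin{equation}\label{orth}
\E_\nu[\phi M_i]=0\quad\text{whenever $\phi$ does not depend on $x_i$,}
\end{equation}
and so $\E_\nu M=0$.

For all $x,x'\in\Omega^n$,
\[
t\big(\one_A(x)-\one_A(x')\big)\le f(x)\big(\one_A(x)-\one_A(x')\big).
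\]
Indeed, $f(x)>t$ if the difference of the indicators is positive, and $f(x)\le t$ if it is negative. As $c_i\ge0$, the two cases of \eqref{parts} give
\[
t\,\E[\one_A(d_i-1)]\le\E_\nu[\one_AM_i].
\]
Sum over $i$, and use that $\sum_i(d_i-1)\ge\sum_i\log d_i=\log f_\theta>\log t$ on $A$. \qed

\subsection{Proof of Lemma \ref{lem-moment}}

{\bf Off-diagonal terms.} Let $j<i$. Since $O_j$ does not depend on $x_i$, \eqref{orth} gives
\[
\E_\nu[M_jM_i]=\E_\nu[I_jI_i]-\E_\nu[I_jO_i].
\]
Let $x^{jb,ia}$ denote $x$ with both replacements made. Exchanging $x_i$ and $a$ does not affect $c_j(b,x_j)$ or $x_{<i}$, so
\begin{align*}
\E_\nu[I_jO_i]&=\E\sum_{a,b}\mu(a)\mu(b)\,c_j(b,x_j)\,c_i(x_i,a)\,f(x^{jb})\\
&=\E\sum_{a,b}\mu(a)\mu(b)\,c_j(b,x_j)\,c_i(a,x_i)\,f(x^{jb,ia}).
\end{ali*}
With $w_{jb,ia}=F(x^{jb,ia})/F(x)$, we obtain
\begin{equation}\label{cross}
\E_\nu[M_jM_i]=\E_\nu\sum_{a,b}\mu(a)\mu(b)\,c_j(b,x_j)\,c_i(a,x_i)\big((w_{jb}w_{ia})^s-w_{jb,ia}^s\big).
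\end{equation}

We now use the mixture structure. For fixed $x$, give the index $y$ the probability $g_y\prod_lK_{l,y}(x_l)/F(x)$, and denote the corresponding covariance and variance by $\Cov_x$ and $\Var_x$. The variable
\[
\varrho_{ia}(y)=K_{i,y}(a)/K_{i,y}(x_i)\in[1/R,R]
\]
has mean $w_{ia}$, and the product $\varrho_{jb}\varrho_{ia}$ has mean $w_{jb,ia}$. Since $z\mapsto z^s$ lies above its tangent at $w_{jb}w_{ia}$,
\[
(w_{jb}w_{ia})^s-w_{jb,ia}^s\le-s\,(w_{jb}w_{ia})^{s-1}\Cov_x(\varrho_{jb},\varrho_{ia}).
\]
All the coefficients in \eqref{cross} are nonnegative. Therefore
\[
\E_\nu[M_jM_i]\le-s\,\E_\nu\Cov_x(\xi_j,\xi_i),\qquad
\xi_i:=\sum_a\mu(a)c_i(a,x_i)\,w_{ia}^{s-1}\varrho_{ia}.
\]
Summing over $i\ne j$ and using $\Var_x(\sum_i\xi_i)\ge0$, we get
\begin{equation}\label{diag}
\E_\nu M^2\le\sum_i\E_\nu\big[M_i^2+s\Var_x\xi_i\big].
\end{equation}

{\bf Diagonal terms.} Let $e_i=\sum_a\mu(a)|d_i(a)-d_i(x_i)|$. Then $|M_i|\le R^se_i$ and $0\le\xi_i\le R^se_i$, so
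\begin{equation}\label{diag2}
M_i^2+s\Var_x\xi_i\le(1+s/4)R^{2s}e_i^2.
\end{equation}
If $i>\theta$, then $d_i\equiv1$ and $e_i=0$. If $i\le\theta$, the conditional law of $x_i$ given $x_{<i}$ under $\nu$ is $d_i\mu$. Moreover, $z\log z-z+1\ge(z-1)^2/(2R^s)$ for $0<z\le R^s$. In both cases, therefore,
\begin{align*}
\E_\nu[e_i^2\mid x_{<i}]&\le R^s\sum_{a,b}\mu(a)\mu(b)\big(d_i(a)-d_i(b)\big)^2
=2R^s\sum_a\mu(a)(d_i(a)-1)^2\\
&\le4R^{2s}\sum_a\mu(a)d_i(a)\log d_i(a)=4R^{2s}\,\E_\nu[\log d_i\mid x_{<i}].
\end{align*}
By \eqref{stop}, $\sum_i\E_\nu e_i^2\le4R^{2s}\log(R^st)$. Together with \eqref{diag} and \eqref{diag2}, this proves the lemma. \qed

\section{From tails to sets: proof of Theorem \ref{thm-two}}\label{sec-two}

\begin{lemma}\label{lem-set}
Let $F$ be an $R$-mixture and $1<s<\infty$. If $\mu^n(A)=\alpha>0$, then
\[
\E[F\one_A]\le3R^2s^*\,\|F\|_s\,\alpha\,\psi(\alpha)^{-1/s}.
\]
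\end{lemma}

\begin{proof}
For $0<u\le1$, take $t=(3R^2)^s/\psi(u)$. Then
\[
\log t\ge\log3+L(u)-1-\tfrac12\log L(u)\ge\tfrac12L(u).
\]
By Theorem \ref{thm-tail},
\[
\mu^n(F^s>t\,\E F^s)\le(2/3)^s\psi(u)\sqrt{2/L(u)}\le u.
\]
Thus the decreasing rearrangement of $F$ at $u$ is at most $3R^2\|F\|_s\psi(u)^{-1/s}$. Integrate over $(0,\alpha)$, using $L(u)\ge L(\alpha)$ and $\int_0^\alpha u^{-1/s}\,du=s^*\alpha^{1-1/s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-two}]
Write $\mathbf T=T^{\otimes n}$. Both $\mathbf T$ and its adjoint map nonzero nonnegative functions to $R$-mixtures. Lemma \ref{lem-set} on $(\Omega')^n$, with $s=q$, gives
\[
\Prob(X\in A,\,Y\in B)=\langle\mathbf T\one_A,\one_B\rangle\le3R^2q^*\,\beta\,\psi(\beta)^{-1/q}\,\|\mathbf T\one_A\|_q.
\]
Choose $g\ge0$ with $\|g\|_{q^*}=1$ and $\|\mathbf T\one_A\|_q=\langle\one_A,\mathbf T^*g\rangle$. Then $\|\mathbf T^*g\|_{p^*}\le N^n$. Lemma \ref{lem-set} on $\Omega^n$, with $s=p^*$, gives
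\[
\|\mathbf T\one_A\|_q\le3R^2p\,N^n\,\alpha\,\psi(\alpha)^{-1/p^*}.
\]
Hence
\begin{equation}\label{two-psi}
\frac{\Prob(X\in A,\,Y\in B)}{\alpha\beta}\le9R^4pq^*N^n\,\psi(\alpha)^{-1/p^*}\psi(\beta)^{-1/q},
\end{equation}
which is the assertion.
\end{proof}

For the noise operator, take $q=p^*$ and $A=B$ in \eqref{two-psi}. We obtain
\begin{equation}\label{upper}
\frac{S_r(A)}{\alpha^2}\le36R_0^4\,N_p^n\,\psi(\alpha)^{-2/p^*}\qquad\text{for every }1<p\le2.
\end{equation}

\section{Parameter reduction: from $\mathbb R^\Omega$ to $[0,1]$}\label{sec-one}

For $1\le p\le2$ and $0\le\tau\le1$, define
\[
h_{p,\tau}(o)=\Big(\frac{1-\tau}{\lambda}\Big)^{1/p},\qquad
h_{p,\tau}(a)=\Big(\frac{\tau}{1-\lambda}\Big)^{1/p}\quad(a\ne o).
\]
Then $\|h_{p,\tau}\|_p=1$, and $h_{p,1-\lambda}$ is constant. Put $\Psi_p(\tau)=\langle T_rh_{p,\tau},h_{p,\tau}\rangle$.

\begin{proposition}\label{prop-ext}
We have $N_{p_c}=\Psi_{p_c}(\lambda)=1$. For every $\tau\in(0,\lambda)$ there is $p\in(1,p_c)$ such that $N_p=\Psi_p(\tau)$.
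\end{proposition}

The first assertion is known \cite{Ole03,Wol07}; we recover it along the way.

\subsection{Reduction to two values}
That extremizers are two-valued goes back to Wolff \cite{Wol07}. We use the quadratic interpolation familiar from Bennett's inequality \cite{Ben62}.

\begin{lemma}\label{lem-twovalued}
For $1<p<2$, we have $N_p=\max_{0\le\tau\le1-\lambda}\Psi_p(\tau)$.
\end{lemma}

\begin{proof}
Let $f\ge0$ have mean $m$ and variance $\sigma^2>0$, so that $\langle T_rf,f\rangle=m^2+r\sigma^2$. Let $f^\sharp$ take the value
\[
z_1=m+\sigma\sqrt{(1-\lambda)/\lambda}\ \text{ at $o$},\qquad z_0=m-\sigma\sqrt{\lambda/(1-\lambda)}\ \text{ elsewhere}.
\]
It has the same mean and variance as $f$. Every atom has mass at least $\lambda$, so Cantelli's inequality gives $f\le z_1$. Then $\E[f(z_1-f)]\ge0$ gives $\sigma^2\le m(z_1-m)$, which says that $z_0\ge0$.

Let $Q$ be the quadratic that agrees with $z^p$ at $z_0$ and $z_1$ and is tangent to it at $z_0$. The third derivative of $z^p$ is negative, so the Hermite remainder formula gives $Q(z)\le z^p$ on $[0,z_1]$. (For $z_0=0$ this is immediate from $Q(z)=z_1^{p-2}z^2$.) Hence
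\[
\E f^p\ge\E Q(f)=\E Q(f^\sharp)=\E(f^\sharp)^p.
\]
Finally, $f^\sharp/\|f^\sharp\|_p=h_{p,\tau}$ for some $\tau\le1-\lambda$.
\end{proof}

\subsection{Counting critical points}
Explicitly,
\begin{equation}\label{Psi}
\begin{aligned}
\Psi_p(\tau)={}&\lambda\big(\lambda+r(1-\lambda)\big)\Big(\frac{1-\tau}{\lambda}\Big)^{2/p}
+(1-\lambda)(1-\lambda+r\lambda)\Big(\frac{\tau}{1-\lambda}\Big)^{2/p}\\
&+2(1-r)\lambda(1-\lambda)\Big(\frac{\tau(1-\tau)}{\lambda(1-\lambda)}\Big)^{1/p}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem-three}
Let $1<p<2$. Then $\Psi_p$ increases near $0$ and decreases near $1$. It has at most three critical points in $(0,1)$, counted with multiplicity, and $1-\lambda$ is one of them.
\end{lemma}

\begin{proof}
The last term of \eqref{Psi} has infinite slope at both endpoints, while the other two terms are $C^1$. This proves the first claim.

Use as coordinate the ratio $z=h_{p,\tau}(a)/h_{p,\tau}(o)\in(0,\infty)$, where $a\ne o$, and put $m(z)=\lambda+(1-\lambda)z$. Up to a smooth nonvanishing factor, the derivative of $\Psi_p$ is
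\[
rz+(1-r)m(z)-z^{p-1}\big(r+(1-r)m(z)\big).
\]
This is a nontrivial linear combination of the four powers $1,z^{p-1},z,z^p$. By Descartes' rule of signs for real exponents, it has at most three positive zeros, counted with multiplicity. One zero is $z=1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-ext}}
We first show that $N_{p_c}=1$ and that the set of maximizers of $\Psi_{p_c}$ is $\{\lambda,1-\lambda\}$. By \eqref{defpc} and \eqref{Psi}, $\Psi_{p_c}(\tau)=\Psi_{p_c}(1-\tau)$.

If $\lambda<1/2$, this symmetry shows that $\lambda$, $1/2$ and $1-\lambda$ are critical points. By Lemma \ref{lem-three}, they are simple and there are no others. So the maximum is attained exactly at $\lambda$ and $1-\lambda$, and it equals $1$.

If $\lambda=1/2$, then $N_{p_c}=1$ by the two-point inequality \cite{Bon70,Bec75}, and $1/2$ is a maximizer. Any other maximizer would give three maximizers by symmetry, and hence five critical points. This is impossible.

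Now let $1<p<p_c$. Then $N_p>1$. For $\lambda<1/2$, this follows by testing $h_{p_c,\lambda}$, whose $L^p$ norm is less than $1$. For $\lambda=1/2$, it follows by testing the function with values $1\pm\varepsilon$ for small $\varepsilon$, because $r>p-1$.

Hence $\Psi_p$ has a maximizer $\tau(p)$ in $(0,1-\lambda)$. It is the only one there: two maximizers, a critical point between them, and $1-\lambda$ would be four critical points. By uniqueness and compactness, $p\mapsto\tau(p)$ is continuous.

As $p\uparrow p_c$, every limit point of $\tau(p)$ maximizes $\Psi_{p_c}$, and so is at least $\lambda$. As $p\downarrow1$, we have $\tau(p)\to0$, because $\Psi_1(\tau)=1+r\Var_\mu h_{1,\tau}$ is strictly decreasing on $[0,1-\lambda]$. The intermediate value theorem completes the proof. \qed

\section{Proof of Theorem \ref{thm-balls}}\label{sec-main}

\subsection{The stability of a ball}

\begin{lemma}\label{lem-ball}
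Let $0<\tau\le\lambda$, and let $p\in(1,2)$ satisfy $N_p=\Psi_p(\tau)$. For $0\le k\le n$, the ball $H=H_{k,\lceil\tau k\rceil}$ satisfies
\[
\frac{S_r(H)}{\mu^n(H)^2}\ge R_0^{-2}\,N_p^k\,e^{2kD(\tau)/p^*}.
\]
\end{lemma}

\begin{proof}
We may assume $n=k\ge1$. Let $h=h_{p,\tau}$ and $\mathbf h=h^{\otimes k}$. The function $\log\mathbf h^{p-1}$ is affine and nonincreasing in $|x|_k$, and this affine function takes the value $kD(\tau)/p^*$ at $\tau k$.

By \eqref{EL}, the ratio of the two values of $h^{p-1}$ is a ratio of values of $T_rh$, so it is at most $R_0$. As $|x|_k\le\tau k+1$ on $H$, we get
\[
\mathbf h^{p-1}\ge R_0^{-1}e^{kD(\tau)/p^*}\quad\text{on }H.
\]
Since $T_r^{\otimes k}$ is positive semidefinite, the Cauchy--Schwarz inequality and \eqref{EL} give
\[
S_r(H)\ge\frac{\langle\one_H,T_r^{\otimes k}\mathbf h\rangle^2}{\langle\mathbf h,T_r^{\otimes k}\mathbf h\rangle}
=N_p^k\,\langle\one_H,\mathbf h^{p-1}\rangle^2.
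\]
The two displays prove the lemma.
\end{proof}

\subsection{Choice of the ball}
Let $\alpha=\mu^n(A)$, and define $E$ by $e^{-E}=4\psi(\alpha)$. Since $A$ is nonempty, $\alpha\ge\lambda^n$, and so $E<nD(0)$.

If $E\le0$, take $H=\Omega^n$. Then \eqref{upper} with $p=p_c$ gives $S_r(A)/\alpha^2\le144R_0^4$, as required. For $E>0$ there are two cases.

{\flushleft Case 1: $E\le nD(\lambda)$.} Here necessarily $\lambda<1/2$. Take $\tau=\lambda$, $k=\lfloor E/D(\lambda)\rfloor$ and $p=p_c$.

{\flushleft Case 2: $E>nD(\lambda)$.} Take $k=n$ and the $\tau\in(0,\lambda)$ with $nD(\tau)=E$. Take $p$ from Proposition \ref{prop-ext}.

\medskip
In both cases $k$ and $\tau$ do not depend on $r$, and
\[
N_p=\Psi_p(\tau),\qquad N_p^k=N_p^n,\qquad E-\log(1/\lambda)\le kD(\tau)\le E.
\]
Let $H=H_{k,\lceil\tau k\rceil}$. By Lemma \ref{lem-binomial}, $\psi(\mu^n(H))\ge\frac14e^{-E}=\psi(\alpha)$, and so $\mu^n(H)\ge\alpha$. By Lemma \ref{lem-ball} and $2/p^*\le1$,
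\[
\frac{S_r(H)}{\mu^n(H)^2}\ge R_0^{-2}N_p^n\,(\lambda e^E)^{2/p^*}\ge\frac{\lambda}{4R_0^2}\,N_p^n\,\psi(\alpha)^{-2/p^*}.
\]
Comparing this with \eqref{upper} proves Theorem \ref{thm-balls}. \qed

\section{Sharpness at the optimal constants: proof of Theorem \ref{thm-sharp}}\label{sec-sharp}

By \cite[Theorem 1.2 and Lemma 7.3]{CFHQW}, in both settings there is a strictly positive nonconstant $h$ with
\[
\|T_rh\|_q=\|h\|_p=1,
\]
which takes its larger value at one point and is constant elsewhere. Let $|x|$ count the coordinates of $x\in\Omega^k$ that differ from this point. Below, $c$ and $C$ are positive constants independent of $k$.

Put $g=(T_rh)^{q-1}$. Then $\|g\|_{q^*}=1$, $\langle h,T_rg\rangle=1$ and $\|T_rg\|_{p^*}\le1$. The equality case of H\"older's inequality gives $T_rg=h^{p-1}$. Hence
\[
\Pi(a,b)=h(a)g(b)\,\Prob(X_1=a,\,Y_1=b)
\]
is a probability measure of full support, with marginals $h^p\mu$ and $g^{q^*}\mu$.

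Let $j$ and $j'$ be the means of $|x|$ and $|y|$ under $\Pi^k$, rounded up. Put
\[
A_k=\{|x|\le j\},\qquad B_k=\{|y|\le j'\}.
\]
Under $\Pi^k$, the pair $(|x|,|y|)$ is a sum of $k$ independent copies of a vector that charges every point of $\{0,1\}^2$. The lattice local limit theorem gives
\[
\Pi^k(|x|=j,\,|y|=j')\ge c/k,
\]
and each of $|x|$ and $|y|$ takes any given value with probability at most $C/\sqrt k$.

Let $G$ be the value of $h^{\otimes k}$ on $\{|x|=j\}$, and let $G'$ be the value of $g^{\otimes k}$ on $\{|y|=j'\}$. The functions $h^{\otimes k}$ and $g^{\otimes k}$ grow geometrically towards the center of the balls. Changing measure and summing geometric series, we find
\[
\alpha_k\le\frac{C}{G^p\sqrt k},\qquad\beta_k\le\frac{C}{(G')^{q^*}\sqrt k},\qquad
S_r(A_k,B_k)\ge\frac{c}{GG'k}.
\]
Therefore
\[
S_r(A_k,B_k)\ge c\,\alpha_k^{1/p}\beta_k^{1/q^*}\,k^{-1/(2p^*)-1/(2q)}.
\]
Finally, $\log G^p=k\,\E_\mu[h^p\log h^p]+O(1)$, and this expectation is positive because $h$ is nonconstant. The same holds for $G'$ and $g^{q^*}$. Thus $L(\alpha_k),L(\beta_k)\ge ck$, and the theorem follows. \qed

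\appendix

\section{Proof of Corollary \ref{cor-borell}}\label{app-borell}

We may assume $0<\beta\le\alpha<1$. Write $\alpha=\Phi(-u)$ and $\beta=\Phi(-v)$, so that $u\le v$.

{\flushleft Case 1: $u\le rv+1$.} Conditioning on $G_2$ gives $\Gamma_r(\alpha,\beta)\ge\beta\,\Phi(-1/\sqrt{1-r^2})$. The claim follows from $S_r(A,B)\le\beta$.

{\flushleft Case 2: $u>rv+1$.} Then $v>1/(1-r)$ and $u>1$. Put
\[
a=\frac{u-rv}{(1-r^2)u},\qquad b=\frac{v-ru}{(1-r^2)v}.
\]
We have $bv\ge au>1$, $1-a=rbv/u$ and $1-b=rau/v$. Hence $a,b\in(0,1)$ and $(1-a)(1-b)=r^2ab$, which also gives $a+b>1$.

For $p=1/a$ and $q^*=1/b$, this says that $p<q$ and $r^2=(p-1)/(q-1)$. So $N=1$ by the two-point inequality. Apply \eqref{two-psi}, \eqref{gauss} and the bound $\Phi(-u)\le e^{-u^2/2}/u$. This yields
\begin{equation}\label{app-up}
S_r(A,B)\le\frac{9R_0^4}{ab}\,\alpha\beta\,\psi(\alpha)^{a-1}\psi(\beta)^{b-1}
\le36R_0^4\,\frac{e^{-(au^2+bv^2)/2}}{ab\,uv}.
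\end{equation}

The density of $(G_1,G_2)$ is proportional to $e^{-Q}$, where
\[
Q(x,y)=\frac{x^2-2rxy+y^2}{2(1-r^2)},\qquad Q(u,v)=\frac{au^2+bv^2}{2},\qquad\nabla Q(u,v)=(au,bv).
\]
On the rectangle $[u,u+\frac1{au}]\times[v,v+\frac1{bv}]$, we have $Q\le Q(u,v)+2+1/(1-r^2)$. Integrating over this rectangle gives
\begin{equation}\label{app-low}
\Gamma_r(\alpha,\beta)\ge c(r)\,\frac{e^{-(au^2+bv^2)/2}}{ab\,uv}.
\end{equation}
The corollary follows from \eqref{app-up} and \eqref{app-low}. \qed

\section{Proof of Corollary \ref{cor-order}}

Write $p=p_c$. The function
\[
\alpha^2\psi(\alpha)^{-2/p^*}=\alpha^{2/p}L(\alpha)^{-1/p^*}
\]
is increasing, so the upper bound follows from \eqref{upper} and $N_p=1$.

Suppose $\lambda<1/2$, and let $\alpha_k$ be the measure of $H_{k,\lceil\lambda k\rceil}$. Lemmas \ref{lem-binomial} and \ref{lem-ball} give
\[
S_r(H_{k,\lceil\lambda k\rceil})\ge\tfrac14R_0^{-2}\,\alpha_k^2\,\psi(\alpha_k)^{-2/p^*}.
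\]
We have $\alpha_0=1$, $\alpha_{k+1}\ge\lambda\alpha_k$ and $\alpha_k\to0$. So the first $k$ with $\alpha_k\le\alpha$ satisfies $\alpha_k\ge\lambda\alpha$, and this ball gives the lower bound.

Suppose $\lambda=1/2$. The central limit theorem, applied to balls on all the coordinates, shows that the supremum is at least $\Gamma_r(\alpha,\alpha)$. Write $\alpha=\Phi(-u)$. If $u>1/(1-r)$, use Case 2 of Appendix \ref{app-borell} with $v=u$, so that $a=b=1/p$. The second inequality in \eqref{app-up}, together with \eqref{app-low}, gives
\[
\Gamma_r(\alpha,\alpha)\ge c(r)\,\alpha^2\psi(\alpha)^{-2/p^*}.
\]
For the remaining $\alpha$, both sides are comparable to $1$. \qed

\section{Proof of Corollary \ref{cor-agree}}

Let $\alpha=m^{-\ell}$. Apply Theorem \ref{thm-two}, with $p=p_c$ and $q=p_c^*$, to each of the $m^\ell$ pairs of corresponding fibers of $\phi$ and $\phi'$. Summing gives the upper bound.

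For the lower bound, Corollary \ref{cor-order} provides $n$ and a nonempty $H\subset\Z_m^n$ with
\[
\mu^n(H)\le\alpha/4,\qquad S_r(H)\ge c\,\alpha^{2/p_c}\ell^{-1/p_c^*}.
\]
In particular $n\ge\ell$. For each $z\in\Z_m^\ell$, choose an independent, uniformly random translate $H_z$ of $H$. Give the label $z$ to the points that lie in $H_z$ and in no other translate. Each label is used at most $|H|\le m^{n-\ell}$ times, so the labeling extends to a map $\phi$ all of whose fibers have exactly $m^{n-\ell}$ points.

Condition on $X$, $Y$ and $H_z$. The probability that another translate contains $X$ or $Y$ is at most $2m^\ell\mu^n(H)\le1/2$. Hence the average of $\Prob(\phi(X)=\phi(Y))$ over the translates is at least $\frac12m^\ell S_r(H)$, which has the required order. \qed

\end{document}
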